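\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newmdtheoremenv{boxtheo}[theorem]{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\cosq}{cosq}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Invariants of the solutions to $G^*JG=J$]{On the invariants of the solutions to the matrix equation $G^*JG=J$}
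\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The invertible solutions of $G^*\!JG=J$ form the isometry group of a bilinear or sesquilinear form. For a general $J$ this group is not reductive, and the polynomial invariants of a non-reductive group need not be finitely generated. Whether they are is Hilbert's fourteenth problem for the group.

We solve this problem for every real, complex or quaternionic square matrix $J$, singular or not. The invariants of any number of vectors and covectors, and of any finite dimensional rational representation of the ambient general linear group, form a finitely generated algebra. This algebra has rational singularities, so it is Cohen--Macaulay. The same holds for the automorphism group of every complex matrix pencil, and for the regular functions on every complex congruence class and strict equivalence class. For the common isometry group of two bilinear forms, finite generation can fail.

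The proof does not exhibit generators. We use the minimal model program to reduce finite generation to the convergence of one integral, and we estimate that integral in staircase coordinates.
\end{abstract}

\maketitle

\section{Introduction}

We study the polynomials left unchanged by the group $\{G: G\text{ invertible},\ G^*\!JG=J\}$, where $J$ is an arbitrary square matrix. Edelman and Jeong \cite{EJ} treat these groups as the common generalization of the classical groups, and construct bases of their Lie algebras from the Kronecker structure of the pencil $J-\lambda J^*$. Other work on their structure includes \cite{DD,Sz}.

The theory of the classical groups in \cite{We} is built on their invariants. For $J=I_n$, every invariant of a list of vectors is a polynomial in their inner products. More generally, Hilbert showed that the invariants of a reductive group are finitely generated, and Hochster and Roberts \cite{HR} showed that they form a Cohen--Macaulay ring. Both theorems depend on reductivity. Nagata \cite{Na} answered Hilbert's fourteenth problem by finding a commutative unipotent group whose invariants are not finitely generated.

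For special $J$, and typically for a singular pencil, the isometry group has a large unipotent radical made of Toeplitz and Hankel blocks. \emph{We prove that both classical theorems nevertheless hold for every $J$, in every rational representation of the ambient general linear group.} The statements are in Section \ref{sec:main}. We first name the groups.

\begin{definition}
For $J\in\C^{n\times n}$ let $G_J=\{G\in\GL_n(\C):G^T\!JG=J\}$. For a pencil $J_1-\lambda J_2$ with $J_1,J_2\in\C^{m\times n}$ let
\[
\Aut(J_1,J_2)=\{(g_1,g_2)\in\GL_n(\C)\times\GL_m(\C): g_2^TJ_ig_1=J_i,\ i=1,2\}.
\]
\end{definition}

\begin{example}\label{ex:3}
Let $J$ be the nilpotent Jordan block of size three, so that $v^T\!Jv'=v_1v_2'+v_2v_3'$. The group $G_J$ consists of the maps
\[
(v_1,v_2,v_3)\mapsto\big(t(v_1+uv_2),\ t^{-1}v_2,\ t(v_3-uv_2)\big),\qquad t\ne0,\ u\in\C .
\]
The polynomial $v_2(v_1'+v_3')$ is invariant, but it is not a combination of $v^T\!Jv'$ and $v'^T\!Jv$. Thus the inner products no longer generate the invariants.

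The congruence class of $J$ has dimension $7$. Its closure is given by the equation $\det(z-\lambda z^T)\equiv0$, and contains the $6$ dimensional family of matrices with a zero direct summand. So the boundary of the class has codimension one.
\end{example}

The second half of the example shows the difficulty. The standard tool for non-reductive groups is the criterion of Grosshans \cite{Gr}, which asks for an affine embedding of the orbit whose boundary has codimension at least two. The orbit closure does not provide one. Orbit closures of pencils can also fail to be Cohen--Macaulay \cite{Zw}.

Some cases are covered by earlier work. If $J=\pm J^T$, finite generation follows from the theorem of Hochschild and Mostow on unipotent radicals of parabolic subgroups \cite{HM}. If the pencil $J-\lambda J^T$ is regular, the congruence class is a twisted conjugacy class, and our conclusions can be deduced from the theory of nilpotent orbits \cite{Hi,Pa}. B\'erczi \cite{Be} proved finite generation for large families of unipotent groups normalized by a maximal torus, a property that our unipotent radicals generally lack. To our knowledge the problem was open for general singular $J$ and for general singular pencils.

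Our approach is to measure the orbit instead of constructing its boundary. Theorem \ref{thm:volume} says that a quasi-affine variety of finite volume, in a suitable weighted sense, has a finitely generated ring of functions. It combines the finite generation theorem of Birkar, Cascini, Hacon and McKernan \cite{BCHM} with the well known description of log terminal singularities by integrability \cite{Ko}. Birational geometry was applied to Hilbert's problem before, notably by Mukai \cite{Mu} and by Castravet and Tevelev \cite{CT}.

The main work is to prove that the volume is finite. We use a staircase form in the spirit of Van Dooren \cite{VD}, and the dimension count of \cite{DD,EJ} shows that its entries are coordinates on an open orbit. In these coordinates the natural volume has a logarithmic pole at half of the pivots. A covariant built from deflating subspaces removes the divergence.

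Section \ref{sec:background} contains the volume criterion and the main results. Section \ref{sec:T} treats complex bilinear forms and Section \ref{sec:pencil} treats pencils. Section \ref{sec:real} deduces the real, sesquilinear and quaternionic cases, and Section \ref{sec:two} gives the counterexample for two forms. Appendix \ref{sec:app} proves the estimate for the regular part of the pencil.

\section{Background}\label{sec:background}

\subsection{Warm up: the transfer principle}
Let $\cG$ be a connected complex reductive group and $\Gamma$ a closed subgroup. We write $\C[\Gamma\backslash\cG]$ for the regular functions on $\cG$ that are invariant under left multiplication by $\Gamma$.

\begin{definition}
The subgroup $\Gamma$ is \emph{admissible} in $\cG$ if $\C[\Gamma\backslash\cG]$ is finitely generated and has rational singularities.
\end{definition}

An algebra with rational singularities is normal and Cohen--Macaulay. We use two facts about a reductive group acting rationally on a finitely generated complex algebra. The invariants are finitely generated (Hilbert), and they have rational singularities if the algebra does (Boutot \cite{Bo}).

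\begin{lemma}\label{lem:transfer}
Let $X$ be a finite dimensional rational $\cG$-module. If $\C[\Gamma\backslash\cG]$ is finitely generated, so is $\C[X]^\Gamma$. If $\Gamma$ is admissible, then $\C[X]^\Gamma$ also has rational singularities.
\end{lemma}
\begin{proof}
The transfer principle \cite{Gr} gives $\C[X]^\Gamma\cong(\C[X]\otimes\C[\Gamma\backslash\cG])^{\cG}$. Apply the two facts above.
\end{proof}

\subsection{Basics: volume and finite generation}
An $l$-canonical form on a smooth variety is a section $\eta$ of the $l$th power of the canonical bundle. It defines a measure $|\eta|^{2/l}$.

\begin{theorem}[Volume criterion]\label{thm:volume}
Let $O$ be a smooth connected quasi-affine complex variety with a nowhere vanishing regular $l$-canonical form $\eta$. Suppose that there are a morphism $\Phi:O\to\C^N\setminus\{0\}$ and a rational number $a>0$ such that
\[
\int_O\|\Phi\|^{-2a}\,|\eta|^{2/l}<\infty .
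\]
Then $\C[O]$ is finitely generated and has rational singularities.
\end{theorem}
\begin{proof}
Choose a smooth projective variety $X$ that contains $O$ as the complement of a simple normal crossing divisor $\sum E_k$, and on which the map $[\Phi]:O\to\mathbb P^{N-1}$ extends to a morphism. Let $-le_k$ be the order of $\eta$ along $E_k$, and let $f_k$ be the least order of a coordinate of $\Phi$. Put $c_k=e_k+af_k$. Near a general point of $E_k=\{z=0\}$ the integrand is comparable to $|z|^{-2c_k}$. Hence $c_k<1$.

Fix an integer $m>a$ and a general homogeneous polynomial $\varphi$ of degree $m$. The divisor of $\varphi(\Phi)$ is $A+m\sum f_kE_k$, where $A$ is a general member of a base point free system. By Bertini's theorem $A+\sum E_k$ has simple normal crossings. Moreover
\begin{equation}\label{eq:div}
\tfrac1l\operatorname{div}\eta-\tfrac am\operatorname{div}\varphi(\Phi)=-\tfrac amA-\sum c_kE_k ,
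\end{equation}
and the left side is $\mathbb Q$-linearly equivalent to $K_X$.

Choose a rational $c\in(0,1)$ larger than every $c_k$, and put $\Delta=\frac amA+c\sum E_k$. The pair $(X,\Delta)$ is Kawamata log terminal (klt), and
\[
K_X+\Delta\sim_{\mathbb Q}D:=\sum(c-c_k)E_k .
\]
The log canonical ring of a projective klt pair with rational boundary is finitely generated \cite[Corollary 1.1.2]{BCHM}. So $\bigoplus_jH^0(X,jbD)$ is finitely generated for a sufficiently divisible $b$. The divisor $D$ is effective with support $X\setminus O$. Therefore $\C[O]$ is the degree zero part of the localization of this ring at the canonical section of $bD$, and it is finitely generated.

Now $S=\Spec\C[O]$ is a normal affine variety that contains $O$ as an open subset. The complement has codimension at least two, since otherwise some function on $O$ would have a pole on $S$. Repeat the construction with an $X$ that also maps to a projective closure of $S$, and let $\bar A$ be the closure of $A\cap O$ in $S$. By \eqref{eq:div}, $K_S+\frac am\bar A\sim_{\mathbb Q}0$, and its pullback to the preimage of $S$ in $X$ is $K_X+\frac amA+\sum c_kE_k$. All these coefficients are less than one. So $(S,\frac am\bar A)$ is klt, and $S$ has rational singularities by \cite[Theorem 5.22]{KM}.
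\end{proof}

\subsection{Regular pencils}
The regular part of the pencil enters through the following estimate. It is a version of the temperedness of orbital integrals, and it is proved in Appendix \ref{sec:app}.

\begin{proposition}\label{prop:regular}
Consider one of the following two settings.
\begin{enumerate}[label=(\alph*)]
\item $\cG=\GL_w(\C)$ and $J_0$ is a $w\times w$ matrix.
\item $\cG=\GL_w(\C)\times\GL_w(\C)$, embedded block diagonally, and $J_0$ is a $2w\times2w$ matrix with zero diagonal blocks.
\end{enumerate}
Assume $\det(J_0-\lambda J_0^T)\not\equiv0$. Then the orbit $O_0=\{g^T\!J_0g:g\in\cG\}$ carries an invariant measure $\mu$. For the measure $\mu'=|\det g|^{2w}\mu$, the mass of $\{z\in O_0:\|z\|\le t\}$ is finite and grows polynomially in $t$.
\end{proposition}

Here $|\det g|$ depends only on $z=g^T\!J_0g$, because $\det(z-\lambda z^T)$ is $(\det g)^2$ times $\det(J_0-\lambda J_0^T)$.

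\subsection{Main results}\label{sec:main}

\begin{boxtheo}\label{thm:main}
Let $\Gamma\subset\cG$ be one of the following.
\begin{enumerate}[label=(\alph*)]
\item $G_J\subset\GL_n(\C)$, for any $J\in\C^{n\times n}$.
\item $\Aut(J_1,J_2)\subset\GL_n(\C)\times\GL_m(\C)$, for any $J_1,J_2\in\C^{m\times n}$.
\end{enumerate}
Then $\Gamma$, and every closed subgroup of finite index in $\Gamma$, is admissible in $\cG$. In particular, for every finite dimensional rational $\cG$-module $X$, the algebra $\C[X]^\Gamma$ is finitely generated, has rational singularities, and is Cohen--Macaulay.
\end{boxtheo}

\begin{corollary}[A finite first fundamental theorem]
For each $J\in\C^{n\times n}$ there is a finite list of invariants of $G_J$ whose polarizations generate the invariants of $k$ vectors and $l$ covectors, for all $k$ and $l$.
\end{corollary}
\begin{proof}
Take generators for $k=l=n$ and apply Weyl's polarization theorem \cite[Chapter II]{We} to the vectors and to the covectors.
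\end{proof}

\begin{corollary}[Orbits]
Let $O$ be a congruence class of complex matrices or a strict equivalence class of complex pencils. Then $\C[O]$ is finitely generated. The class $O$ is open in the affine variety $\Spec\C[O]$, which has rational singularities, and its complement has codimension at least two.
\end{corollary}
\begin{proof}
We have $O=\Gamma\backslash\cG$. The statement on the complement follows as in the proof of Theorem \ref{thm:volume}.
\end{proof}

\begin{boxtheo}\label{thm:real}
Let $(\mathbb F,*)$ be $\R$ with the transpose, $\C$ with the conjugate transpose, or $\mathbb H$ with the transpose composed with any $\R$-linear involution of $\mathbb H$. Let $J\in\mathbb F^{n\times n}$, and let $X$ be a finite dimensional rational representation of the real algebraic group $\GL_n(\mathbb F)$. The real polynomials on $X$ that are invariant under $\{G\in\GL_n(\mathbb F):G^*\!JG=J\}$ form a finitely generated Cohen--Macaulay algebra, whose complexification has rational singularities.
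\end{boxtheo}

These results do not extend to a second form.

\begin{proposition}\label{prop:two}
There are $n$ and nonsingular $J_1,J_2\in\C^{n\times n}$ such that the invariants of $n$ vectors under $G_{J_1}\cap G_{J_2}$ are not finitely generated.
\end{proposition}

\section{Finite generation, complex $G^T\!JG=J$}\label{sec:T}

In this section $V=\C^n$, $\cG=\GL_n(\C)$, $\Gamma=G_J$ and $\langle v,v'\rangle=v^T\!Jv'$. The symbol $\lesssim$ denotes an inequality up to a positive constant.

\subsection{The staircase}
By the congruence canonical form \cite{HS}, we may assume that $J$ is the direct sum of a $w\times w$ matrix $J_0$ with $\det(J_0-\lambda J_0^T)\not\equiv0$ and nilpotent Jordan blocks of sizes $2s_i+1$, where $0\le s_1\le\dots\le s_r$. Let $W$ be the space of $J_0$. The $i$th block has a basis $e_{i,b}$ $(0\le b\le s_i)$, $f_{i,a}$ $(1\le a\le s_i)$, whose only nonzero products are
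\[
\langle f_{i,a},e_{i,a}\rangle=\langle e_{i,a-1},f_{i,a}\rangle=1 .
\]
Let $E$ and $F$ be the spans of all $e_{i,b}$ and of all $f_{i,a}$, and let $E_j$ be the span of the $e_{i,b}$ with $i\le j$. Put $q_j=s_1+\dots+s_j$ and $q=q_r$, so that $n=2q+r+w$.

Order the basis as follows: the $e_{i,b}$ lexicographically, then a basis of $W$, then the $f_{i,a}$ in reverse lexicographic order. Let $P$ be the group of invertible block upper triangular matrices with one diagonal block $p_W$ on $W$ and all other diagonal blocks of size one. We denote these diagonal entries by $t_{i,b}$ and $u_{i,a}$, and define characters of $P$ by
\[
D_i=\prod_bt_{i,b}\prod_au_{i,a},\qquad \Delta_j=D_1\cdots D_j .
\]

The polynomial solutions of $(J-\lambda J^T)v(\lambda)=0$ are freely generated by $\kappa_i(\lambda)=\sum_b\lambda^be_{i,b}$. The lowest and highest coefficients of $\kappa_1\wedge\dots\wedge\kappa_j$ are
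\[
x_j=e_{1,0}\wedge\dots\wedge e_{j,0},\qquad y_j=e_{1,s_1}\wedge\dots\wedge e_{j,s_j}.
\]
Let $\Gamma_1$ be the subgroup of $\Gamma$ that fixes $x_1,\dots,x_r$. Let $M\subset\Gamma$ be the product of general linear groups that mixes blocks of equal size. It acts by a matrix on the first index of $e_{i,b}$, and by the inverse transpose on the first index of $f_{i,a}$. Let $T_M$ and $U_M$ be its diagonal and upper unitriangular subgroups.

\begin{lemma}\label{lem:group}
There is a retraction $\pi:\Gamma\to M$ with $\Gamma_1=\pi^{-1}(U_M)$. Every $h\in\Gamma_1$ lies in $P$, has all $t_{i,b}$ and $u_{i,a}$ equal to $1$, and fixes $\kappa_1\wedge\dots\wedge\kappa_j$ for each $j$.
\end{lemma}
\begin{proof}
An element $h\in\Gamma$ preserves the polynomial solutions and their degrees. So $h\kappa_i=\sum_k\varphi_{ki}(\lambda)\kappa_k$ with $\deg\varphi_{ki}\le s_i-s_k$. The matrix $\varphi$ is block upper triangular with constant diagonal blocks, and these blocks define $\pi(h)$. Since $\kappa_i(0)=e_{i,0}$, we have $h\in\Gamma_1$ exactly when $\varphi(0)$ is upper unitriangular, that is, when $\pi(h)\in U_M$.

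In that case $\varphi(\lambda)$ is upper unitriangular. So $h$ fixes the wedge products, and $he_{i,b}-e_{i,b}\in E_{i-1}$. The members of the flag of $P$ that contain $E+W$ are the left orthogonals of the members contained in $E$. Hence $h\in P$. Finally, $\langle hf_{i,a},he_{i,a}\rangle=1$ gives $u_{i,a}=1$.
\end{proof}

A matrix $z$ is also a bilinear form $z(v,v')$. Define two $q\times(q+r)$ matrices $A$ and $B$ by
\[
A_{\rho\ell}=z(f_{i,a},e_{k,b}),\quad B_{\rho\ell}=z(e_{k,b},f_{i,a}),\qquad \rho=q_{i-1}+a,\quad \ell=q_{k-1}+k+b .
\]

\begin{definition}
Let $Z$ be the set of matrices $z$ such that
\begin{enumerate}[label=(\roman*)]
\item $z(E,E+W)=z(E+W,E)=0$;
\item in each row $\rho$ of block $i$, $A_{\rho\ell}=0$ for $\ell<\rho+i$ and $B_{\rho\ell}=0$ for $\ell<\rho+i-1$;
\item the restriction $z_W$ of $z$ to $W$ lies in the congruence class $O_0$ of $J_0$.
\end{enumerate}
The \emph{pivots} of $z$ are $\alpha_{i,a}=A_{\rho,\rho+i}$ and $\beta_{i,a}=B_{\rho,\rho+i-1}$. We write $\beta$ for the product of all $\beta_{i,a}$.
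\end{definition}

Thus $Z=Z'\times O_0$, where $Z'$ is a coordinate subspace. The set $Z$ contains $J$ and is stable under $z\mapsto p^Tzp$ for $p\in P$. The pivots of $p^T\!Jp$ are
\begin{equation}\label{eq:pivots}
\alpha_{i,a}=u_{i,a}t_{i,a},\qquad\beta_{i,a}=u_{i,a}t_{i,a-1}.
\end{equation}

\begin{lemma}\label{lem:open}
The map $p\mapsto(p^T\!Jp,\Delta_1,\dots,\Delta_r)$ identifies $\Gamma_1\backslash P$ with a dense open subset of $Z\times(\C^*)^r$.
\end{lemma}
\begin{proof}
This is an orbit map. If $p$ is in the stabilizer, then $D_i=1$ and all pivots are $1$. Since $D_i=t_{i,0}\prod_a\alpha_{i,a}$, we get $t_{i,0}=1$. The element $p$ preserves $E_j\cap\ker J$, so it fixes $x_j$. With Lemma \ref{lem:group}, this shows that the stabilizer is $\Gamma_1$.

It remains to compare dimensions. By \cite{DD} or \cite[Theorem 3.3]{EJ},
\[
\dim\Gamma=\dim G_{J_0}+rw+\sum_j(s_j+1)+\sum_{j<k}(2s_k+1)+\#\{j<k:s_j=s_k\}.
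\]
The codimension of $U_M$ in $M$ is $r+\#\{j<k:s_j=s_k\}$. Hence
\[
\dim\Gamma_1=\dim G_{J_0}+rw-q+\tbinom r2+2\textstyle\sum_i is_i .
\]
The matrices $A$ and $B$ have $q^2+2qr+2q-2\sum is_i$ free entries together. Therefore
\begin{align*}
\dim Z&=w^2-\dim G_{J_0}+2qw+2q^2+2qr+2q-2\textstyle\sum_i is_i,\\
\dim P&=w^2+2qw+rw+2q^2+2qr+q+\tbinom{r+1}2 .
\end{align*}
So $\dim P-\dim\Gamma_1=\dim Z+r$, and $Z$ is irreducible.
\end{proof}

\subsection{The measure}
Put $O=\Gamma_1\backslash\cG$. This is the orbit of $(J,x_1,\dots,x_r)$ in a $\cG$-module, so it is quasi-affine. Let $dz'$ be Lebesgue measure on $Z'$, let $d^\times\Delta_j$ be Haar measure on $\C^*$, and let $\mu'$ be as in Proposition \ref{prop:regular}. On $\Gamma_1\backslash P$ define
\begin{equation}\label{eq:nuP}
d\nu_P=|\beta|^{-2}\,|\Delta_r|^{-2}\prod_{j<r}|\Delta_j|^{-4}\;dz'\,d\mu'(z_W)\prod_{j\le r}d^\times\Delta_j .
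\end{equation}
If $r=0$, the factors involving $\Delta_j$ are absent.

\begin{lemma}\label{lem:measure}
There is a nowhere vanishing regular $l$-canonical form $\eta$ on $O$, for some $l$, such that
\[
\int_Of\,|\eta|^{2/l}=\int_{\Gamma_1\backslash P}f\,d\nu_P
\]
for every measurable $f\ge0$ that is invariant under right multiplication by $\mathrm U(n)$.
\end{lemma}
\begin{proof}
Say that a measure has multiplier $\chi$ if right translation by $p$ multiplies the mass of every set by $|\chi(p)|^2$. Let $\chi_P$ be the multiplier of the left Haar measure $d_Lp$ of $P$, and $\chi_Z$ that of $dz'\,d\mu$.

In $\chi_P$, the exponent of the determinant of a diagonal block is the number of basis vectors before the block minus the number after it. In $\chi_Z$, each coordinate of $Z'$ contributes the diagonal entries of $p$ for its row and its column. The resulting exponents are as follows, where $\delta=1$ if $b=s_i$ and $\delta=0$ otherwise.
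\[
\begin{array}{c|c|c|c}
&\chi_P&\chi_Z&\chi_P/\chi_Z\\\hline
t_{i,b}&2q_{i-1}+2b+2i-1-n&2q_{i-1}+2b+1-\delta&2i-2-n+\delta\\
\det p_W&r&2q&2r+w-n\\
u_{i,a}&n+1-2\rho&2n-2\rho-2i+3&2i-2-n
\end{array}
\]
Put $\gamma=\det^{\,n-2r}$. Since $t_{i,s_i}=D_i/\prod_a\beta_{i,a}$, we obtain
\begin{equation}\label{eq:char}
\gamma\chi_P/\chi_Z=(\det p_W)^w\beta^{-1}\prod_iD_i^{2i-1-2r}=(\det p_W)^w\beta^{-1}\Delta_r^{-1}\prod_{j<r}\Delta_j^{-2}.
\end{equation}
So $\nu_P$ has multiplier $\gamma\chi_P$.

Lift $\nu_P$ to $P$ using a right Haar measure of $\Gamma_1$ on the fibers. The lift has multiplier $\gamma\chi_P$, so it is a multiple of $|\gamma|^2d_Lp$. Let $dk$ be the Haar probability measure of $\mathrm U(n)$, and let $\nu$ be the image of $\nu_P\times dk$ under $(\Gamma_1p,k)\mapsto\Gamma_1pk$. The image of $d_Lp\,dk$ is a Haar measure $dg$ of $\cG$. Hence $\nu$ lifts to a multiple of $|\gamma|^2dg$, and it has multiplier $\gamma$ under all of $\cG$.

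It follows that the determinant of $h\in\Gamma_1$ on the tangent space of $O$ at the base point has the same modulus as $\gamma(h)$. An algebraic character of modulus one has finite order. So for some $l$ there is a nonzero $l$-canonical form $\eta$ that is semi-invariant of weight $\gamma^l$. A measure on $O$ with a given multiplier is unique up to scale, so $\nu=|\eta|^{2/l}$ after scaling $\eta$.
\end{proof}

\subsection{A covariant with poles at the pivots}
The factor $|\beta|^{-2}$ in \eqref{eq:nuP} just fails to be locally integrable. We now construct a vector fixed by $\Gamma_1$ that compensates for it.

For a polynomial $\phi$ of degree at most $q$, put $\phi^\star(\lambda)=\lambda^q\phi(1/\lambda)$. Put $\chi_0(\lambda)=\det(J_0-\lambda J_0^T)$ and
\[
R(\phi)=\Res(\phi^\star,\phi\chi_0),
\]
where the resultant is taken with formal degrees $q$ and $q+w$. For $q\ge1$ this is a nonzero homogeneous polynomial in the coefficients of $\phi$, of some degree $d$. For $q=0$ we set $R=1$ and $d=0$. For $\xi\in\Hom(V,\C^r)$ let
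\[
\phi_\xi(\lambda)=\det[\,\xi\kappa_1(\lambda),\dots,\xi\kappa_r(\lambda)\,].
\]

\begin{lemma}\label{lem:psi}
There are an integer $N\ge0$ and a nonzero polynomial map $\Psi:\Hom(V,\C^r)\to\bigwedge^qV$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Psi(\xi h^{-1})=h\Psi(\xi)$ for all $h\in\Gamma_1$.
\item The image of $\Psi(\xi)$ in $\bigwedge^q(V/(E+W))$ is $R(\phi_\xi)^N\bigwedge_{i,a}f_{i,a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $q=0$ take $\Psi=1$. Let $q\ge1$. If the $i$th row of $\xi$ is supported on the $i$th block, then $\phi_\xi$ is a product of arbitrary polynomials of degrees at most $s_i$. So $R(\phi_\xi)$ is not identically zero.

Suppose $R(\phi_\xi)\ne0$. Then $\phi_\xi\ne0$, so $\xi$ maps $E$ onto $\C^r$. Put $V'=\ker\xi$, $E'=E\cap V'$ and $V''=(E+W)\cap V'$. Then $V''/E'\cong W$ and $V'/V''\cong F$. With respect to $E'\subset V''\subset V'$, the restriction of $J-\lambda J^T$ to $V'$ is block antitriangular.

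At $z=J$, the maximal minors of $A-\lambda B$ are, up to sign, the complementary coordinates of $\kappa_1\wedge\dots\wedge\kappa_r$. So the block with rows $F$ and columns $E'$ has determinant $\phi_\xi$, up to a nonzero constant. The middle block has determinant $\chi_0$. The block with rows $E'$ and columns $F$ is a restriction of $(B-\lambda A)^T$, and has determinant $\phi_\xi^\star$ up to a nonzero constant.

Thus the restricted pencil is regular, and $V''$ is a deflating subspace. Its eigenvalues are the roots of $\phi_\xi\chi_0$, and those of the quotient are the roots of $\phi_\xi^\star$, including roots at infinity. The two sets are disjoint. So $V''$ has a unique deflating complement $F_\xi$ in $V'$. This complement is found from a uniquely solvable Sylvester equation, so it depends regularly on $\xi$.

Let $\psi(\xi)\in\bigwedge^qF_\xi$ be the element that maps to $\bigwedge f_{i,a}$ modulo $E+W$. The map $\psi$ is regular on the principal open set $R(\phi_\xi)\ne0$. Hence $\Psi=R(\phi_\xi)^N\psi$ is a polynomial for large $N$, and (b) holds.

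An element $h\in\Gamma_1$ fixes $\kappa_1\wedge\dots\wedge\kappa_r$, so $\phi_{\xi h^{-1}}=\phi_\xi$. By uniqueness $F_{\xi h^{-1}}=hF_\xi$. Finally $h$ has determinant one on $V/(E+W)$. This proves (a).
\end{proof}

Under the action $(g\Psi)(\xi)=g\Psi(\xi g)$, the map $\Psi$ is a $\Gamma_1$-fixed vector of a finite dimensional $\cG$-module. We give all modules $\mathrm U(n)$-invariant Hermitian norms.

For $z\in Z$, let $A^{(j)}$ and $B^{(j)}$ be the leading $q_j\times(q_j+j)$ submatrices of $A$ and $B$. Let $A_j$ and $B_j$ consist of their last $q_j$ columns. Let $\mathbf a_j$ and $\mathbf b_j$ be the Euclidean norms of the vectors of maximal minors of $A^{(j)}$ and $B^{(j)}$. Empty determinants are $1$. Finally put
\[
\phi=\det(A_r-\lambda B_r),\qquad\varpi=\prod_{i,a}\alpha_{i,a}^{\,a}\,\beta_{i,a}^{\,s_i+1-a}.
\]

\begin{lemma}\label{lem:norms}
For $p\in P$ and $z=p^T\!Jp$,
\begin{gather*}
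\|p^{-1}x_j\|=\mathbf a_j/|\Delta_j|,\qquad\|p^{-1}y_j\|=\mathbf b_j/|\Delta_j|,\\
\|p^{-1}\Psi\|\gtrsim|R(\phi)|^N\,|\Delta_r|^{-Nd}\,|\varpi|^{-1}\prod_i|D_i|^{s_i}.
\end{gather*}
\end{lemma}
\begin{proof}
The pencil $A^{(j)}-\lambda B^{(j)}$ is obtained from its value at $J$ by triangular row and column operations. The product of their determinants is $\Delta_j$, and the column operation is $p|_{E_j}$. So its maximal minors are, up to sign, the complementary coordinates of $\Delta_j\,p^{-1}(\kappa_1\wedge\dots\wedge\kappa_j)$. The lowest and highest coefficients in $\lambda$ give the two equalities.

Let $\xi$ be the projection on the first $r$ coordinates. The case $j=r$ gives $\phi_{\xi p^{-1}}=\pm\phi/\Delta_r$. By Lemma \ref{lem:psi}(b), the coefficient of $\bigwedge f_{i,a}$ in $(p^{-1}\Psi)(\xi)=p^{-1}\Psi(\xi p^{-1})$ has modulus $|R(\phi)|^N|\Delta_r|^{-Nd}\prod|u_{i,a}|^{-1}$. From \eqref{eq:pivots},
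\[
D_iu_{i,a}=\beta_{i,1}\cdots\beta_{i,a}\,\alpha_{i,a}\cdots\alpha_{i,s_i}.
\]
Hence $\prod u_{i,a}=\varpi\prod D_i^{-s_i}$, and the inequality follows.
\end{proof}

\subsection{The integral}
For an integer $m\ge1$ let
\[
v=\Psi\otimes(1,J,x_1,\dots,x_r,y_1,\dots,y_r)^{\otimes m},
\]
where $g^{-1}$ acts on the second entry by $J\mapsto g^T\!Jg$. This nonzero vector is fixed by $\Gamma_1$. So $\Phi(g)=g^{-1}v$ is a nowhere vanishing morphism on $O$, and $\|\Phi\|$ is invariant under $\mathrm U(n)$.

\begin{proposition}\label{prop:integral}
If $\varepsilon>0$ is rational and small enough, and $m$ is large enough in terms of $\varepsilon$, then $\int\|\Phi\|^{-2\varepsilon}d\nu_P<\infty$.
\end{proposition}
\begin{proof}
\textit{(a) Integration over the torus.} Given $C>0$, for large $m$ we have
\[
\|\Phi(p)\|^{-2\varepsilon}\lesssim\|p^{-1}\Psi\|^{-2\varepsilon}(1+\|z\|)^{-C}\prod_j\Big(1+\frac{\mathbf a_j+\mathbf b_j}{|\Delta_j|}\Big)^{-C}.
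\]
Apply Lemma \ref{lem:norms} and the identity $\prod D_i^{s_i}=\Delta_r^{s_r}\prod_{j<r}\Delta_j^{s_j-s_{j+1}}$. Together with \eqref{eq:nuP}, the total power of $|\Delta_j|$ is $-2c_j$, where
\[
c_j=2-\varepsilon(s_{j+1}-s_j)\quad(j<r),\qquad c_r=1+\varepsilon(s_r-Nd).
\]
For small $\varepsilon$ we have $0<c_j\le2$ and $0<c_r<\frac32$. If $C>4$, then
\[
\int_{\C^*}|\Delta_j|^{-2c_j}\Big(1+\frac{\mathbf a_j+\mathbf b_j}{|\Delta_j|}\Big)^{-C}d^\times\Delta_j\lesssim(\mathbf a_j+\mathbf b_j)^{-2c_j}\le(\mathbf a_j\mathbf b_j)^{-c_j}.
\]
It remains to bound $\int_Z(1+\|z\|)^{-C}\,\Omega\;dz'\,d\mu'$, where
\[
\Omega=|\beta|^{-2}\,|\varpi|^{2\varepsilon}\,|R(\phi)|^{-2\varepsilon N}\prod_j(\mathbf a_j\mathbf b_j)^{-c_j}.
\]
The function $\Omega$ depends only on $(A,B)$, and it is homogeneous. Suppose it is integrable near $(A,B)=0$. Then its integral over a ball grows polynomially with the radius. By Proposition \ref{prop:regular} so does the mass of a ball for $\mu'$, and the integral converges for large $C$. So only local integrability is needed. For $q=0$ we have $\Omega=1$, and we assume $q\ge1$.

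\smallskip
\textit{(b) Reduction to two minors for each $j$.} Two of the maximal minors of $A^{(j)}$ are $\det A_j$ and the product of the pivots $\alpha_{i,a}$ with $i\le j$. So for $0<\theta<1$,
\[
\mathbf a_j\ge|\det A_j|^{1-\theta}\prod_{i\le j}\prod_a|\alpha_{i,a}|^\theta ,
\]
and similarly for $\mathbf b_j$. Choose a rational $\theta$ with $2r\theta\le\varepsilon$. These inequalities cost each pivot an exponent of at most $\varepsilon$, while $|\varpi|^{2\varepsilon}$ gives each pivot at least $2\varepsilon$. On the unit polydisc we obtain
\begin{equation}\label{eq:Omega1}
\Omega\le|\beta|^{-2+\varepsilon}\,|R(\phi)|^{-2\varepsilon N}\prod_j|\det A_j\det B_j|^{-(1-\theta)c_j}.
\end{equation}
All exponents are negative or zero and rational. So the right side is $|Q|^{-2c}$ for a polynomial $Q$ and a number $c>0$.

\smallskip
\textit{(c) Degeneration to the diagonals.} Multiply $A_{\rho\ell}$ and $B_{\rho\ell}$ by $t^{(\ell-\rho)^2}$. A permutation $\sigma$ contributes to $\det A_j$ a term of order
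\[
\sum_\rho(\sigma(\rho)+j-\rho)^2=q_jj^2+\sum_\rho(\sigma(\rho)-\rho)^2
\]
in $t$. The order is least only for the identity, and the entries $A_{\rho,\rho+j}$ with $\rho\le q_j$ are free coordinates on $Z'$. The same holds for $\det B_j$ and for $\phi$. Let $Q_t$ be the rescaled polynomial $Q$, divided by the lowest power of $t$ that occurs. Then $Q_t\to Q_0$ as $t\to0$, where
\begin{equation}\label{eq:Omega0}
|Q_0|^{-2c}=|\beta|^{-2+\varepsilon}\,|R_0|^{-2\varepsilon N}\prod_j\prod_{\rho\le q_j}|A_{\rho,\rho+j}B_{\rho,\rho+j}|^{-(1-\theta)c_j}
\end{equation}
and
\[
R_0=R\Big(\prod_{\rho\le q}(A_{\rho,\rho+r}-\lambda B_{\rho,\rho+r})\Big).
\]
The polynomial $R_0$ is nonzero, since every polynomial of degree at most $q$ is such a product.

In a row $\rho$ of block $i$, the pivot of $B$ is in column $\rho+i-1$. The entries in the double product of \eqref{eq:Omega0} are in the columns $\rho+j$ with $j\ge i$. So outside $R_0$ each variable occurs at most once, and with an exponent greater than $-2$. The polynomial $R_0$ involves only variables with $j=r$, whose exponents are greater than $-\frac32$. For small $\varepsilon$ the function $|R_0|^{-10\varepsilon N}$ is locally integrable, with room to spare. H\"older's inequality with exponents $\frac54$ and $5$ now shows that \eqref{eq:Omega0} is locally integrable, and that this remains true when $c$ is slightly increased.

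We use the semicontinuity theorem of Varchenko, in the form of Demailly and Koll\'ar \cite[Theorem 0.2(3)]{DK}. It states that if holomorphic functions $Q_t$ converge locally uniformly to $Q_0$, and $|Q_0|^{-2c'}$ is integrable near $0$ for some $c'>c$, then $|Q_t|^{-2c}$ is integrable near $0$ for small $t$. For $t\neq0$, the polynomial $Q_t$ differs from $Q$ by a scalar and a linear change of variables. So $|Q|^{-2c}$ is integrable near $0$, and by \eqref{eq:Omega1} so is $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\Gamma'\subset\Gamma$ be closed of finite index, and put $\Gamma_1'=\Gamma_1\cap\Gamma'$. The variety $\Gamma_1'\backslash\cG$ is a finite \'etale cover of $O$. By Lemma \ref{lem:measure} and Proposition \ref{prop:integral}, the pullbacks of $\eta$ and $\Phi$ satisfy the hypotheses of Theorem \ref{thm:volume}. So $\Gamma_1'$ is admissible.

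The connected group $M$ lies in $\Gamma'$. By Lemma \ref{lem:group}, $\Gamma'=\Gamma_1'M$, and $\Gamma_1'$ contains $U_M$ and is normalized by $T_M$. A regular function that is invariant under the Borel subgroup $T_MU_M$ is invariant under $M$. Hence
\[
\C[\Gamma'\backslash\cG]=\C[\Gamma_1'\backslash\cG]^{T_M}.
\]
So $\Gamma'$ is admissible, by the theorems of Hilbert and Boutot. Lemma \ref{lem:transfer} gives the last assertion.
\end{proof}

\section{Finite generation for matrix pencils}\label{sec:pencil}

Given $J_1,J_2\in\C^{m\times n}$, put $V^+=\C^n$, $V^-=\C^m$ and $V=V^+\oplus V^-$. Let
\[
J=\begin{bmatrix}0&J_2^T\\J_1&0\end{bmatrix},\qquad\cG=\GL(V^+)\times\GL(V^-).
\]
Then $\Gamma=\Aut(J_1,J_2)$ is $G_J\cap\cG$. We follow Section \ref{sec:T} with a sign $\sigma=\pm$ attached to each singular block.

By the Kronecker form, $J$ is a direct sum of blocks of the kind used there. A right minimal index gives a block with $\sigma=+$, and a left minimal index gives one with $\sigma=-$. A block of sign $\sigma$ has $e_{i,b}^\sigma\in V^\sigma$ and $f_{i,a}^\sigma\in V^{-\sigma}$. The regular part $J_0$ lives on $W=W^+\oplus W^-$, with $\dim W^\pm=w$.

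For each sign separately define $r^\sigma,q^\sigma,E^\sigma,F^\sigma$, the vectors $x_j^\sigma,y_j^\sigma$, the characters $D_i^\sigma,\Delta_j^\sigma$ and the staircases $A^\sigma,B^\sigma$. Put $r=r^++r^-$ and $q=q^++q^-$. Then $n^\sigma:=\dim V^\sigma=q+r^\sigma+w$.

Order $V^\sigma$ as $E^\sigma,W^\sigma,F^{-\sigma}$, and let $P=P^+\times P^-$ be the corresponding block triangular group. Let $\Gamma_1\subset\Gamma$ fix all $x_j^\sigma$, and let $M=M^+\times M^-$. Let $Z$ consist of the forms that vanish on $V^+\times V^+$ and on $V^-\times V^-$, satisfy (i), satisfy (ii) for both signs, and have $z_W$ in the orbit of $J_0$ under $\GL(W^+)\times\GL(W^-)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\textit{(a) The group and its open orbit.} Lemma \ref{lem:group} and the determination of the stabilizer in Lemma \ref{lem:open} apply to each sign. Let $d_0$ be the dimension of the automorphism group of the regular part. The codimension formula of Demmel and Edelman \cite[Theorem 2.2]{DE} gives $\dim\Gamma$. Subtracting the codimension of $U_M$ in $M$, we get
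\[
\dim\Gamma_1=d_0+rw+r^+q^-+r^-q^++\sum_\sigma\sum_{j<k}(s_k^\sigma-s_j^\sigma+1).
\]
Counting entries gives
\begin{align*}
\dim P&=2w^2+2qw+rw+q^2+qr+q+\textstyle\sum_\sigma\binom{r^\sigma+1}2,\\
\dim Z&=2w^2-d_0+2qw+q^2+2q+2\textstyle\sum_\sigma\big(q^\sigma r^\sigma-\sum_iis_i^\sigma\big).
\end{align*}
Since $\sum_{j<k}(s_k^\sigma-s_j^\sigma)=2\sum_iis_i^\sigma-q^\sigma(r^\sigma+1)$, we have $\dim P-\dim\Gamma_1=\dim Z+r$. So Lemma \ref{lem:open} holds.

\smallskip
\textit{(b) The measure.} The count in Lemma \ref{lem:measure} now gives the following exponents in $\chi_P/\chi_Z$:
\[
\begin{array}{c|c|c}
t_{i,b}^\sigma&\det p_{W^\sigma}&u_{i,a}^\sigma\\\hline
2i-2-n^\sigma+\delta&2r^\sigma+w-n^\sigma&2i-2+n^{-\sigma}-2n^\sigma
\end{array}
\]
Take $\gamma=\prod_\sigma(\det g|_{V^\sigma})^{n^{-\sigma}-r}$. Since $n^{-\sigma}-n^\sigma-r=-2r^\sigma$, the exponents in $\gamma\chi_P/\chi_Z$ are $2i-2-2r^\sigma+\delta$, then $w$, then $2i-2-2r^\sigma$. This is \eqref{eq:char} with one factor $\beta^{-1}\Delta_r^{-1}\prod_{j<r}\Delta_j^{-2}$ for each sign that occurs. Define $\nu_P$ accordingly, with $\mu'$ from Proposition \ref{prop:regular}(b). The proof of Lemma \ref{lem:measure} then applies with the compact group $\mathrm U(n)\times\mathrm U(m)$.

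\smallskip
\textit{(c) The covariant.} Construct $\Psi$ for the form $J$ on $V$, using all $r$ blocks and ignoring the signs. The proof of Lemma \ref{lem:psi} used only that $\Gamma_1\subset G_J$ fixes the wedge of all the $\kappa_i$ and has determinant one on $V/(E+W)$. Both facts hold here.

In Lemma \ref{lem:norms}, take $\xi$ to be the projection on the first $r^\sigma$ coordinates of each $V^\sigma$. The equalities hold for each sign. The inequality holds with $\phi$, $\Delta_r$, $\varpi$ and $\prod D_i^{s_i}$ replaced by their products over the two signs.

\smallskip
\textit{(d) The integral.} Include all $x_j^\sigma$ and $y_j^\sigma$ in the vector $v$. Steps (a) and (b) of Proposition \ref{prop:integral} apply to each sign. In step (c) the two staircases have disjoint sets of variables, which are coupled only through
\[
R_0=R\Big(\prod_\sigma\prod_{\rho\le q^\sigma}(A^\sigma_{\rho,\rho+r^\sigma}-\lambda B^\sigma_{\rho,\rho+r^\sigma})\Big).
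\]
This polynomial is nonzero, and it involves only variables whose exponents are greater than $-\frac32$. So the integral converges. The passage from $\Gamma_1$ to $\Gamma$ and its subgroups of finite index is the same as before.
\end{proof}

\section{Finite generation for real, sesquilinear and quaternionic forms}\label{sec:real}

\begin{proof}[Proof of Theorem \ref{thm:real}]
We identify the complexification $\Gamma\subset\cG$ of the isometry group inside the complexification of $\GL_n(\mathbb F)$.

\textit{(a) Real $J$.} Here $\cG=\GL_n(\C)$ and $\Gamma=G_J$.

\textit{(b) Complex $J$ with the conjugate transpose.} The embedding $G\mapsto(G,\bar G)$ identifies $\cG$ with $\GL_n(\C)\times\GL_n(\C)$. The equation $G^H\!JG=J$ and its conjugate transpose become $g_2^TJg_1=J$ and $g_2^TJ^Hg_1=J^H$. So $\Gamma=\Aut(J,J^H)$.

\textit{(c) Quaternionic $J$.} We have $\mathbb H^{n\times n}\otimes_\R\C\cong\C^{2n\times2n}$. By the Skolem--Noether theorem, the linear extension of $*$ is $G\mapsto K^{-1}G^TK$ for an invertible $K$. So $\cG=\GL_{2n}(\C)$ and $\Gamma=G_{KJ}$.

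In each case the Zariski closure $\Gamma'$ of the real isometry group has the same dimension as $\Gamma$, so it has finite index. The complexification of the real algebra of invariants is $\C[X\otimes\C]^{\Gamma'}$, and Theorem \ref{thm:main} applies. Finite generation and the Cohen--Macaulay property descend from $\C$ to $\R$.
\end{proof}

\section{Two bilinear forms}\label{sec:two}

We embed Nagata's example, using the standard reduction of several matrices to a pair. That example \cite{Na,Mu} provides a complex vector space $X$ and a subspace $\mathfrak n\subset\End(X)$ with $\mathfrak n^2=0$, such that $\C[X]^{1+\mathfrak n}$ is not finitely generated.

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $\Lambda=\C\oplus\mathfrak n$, and consider the $\Lambda$-module $Y=X\oplus\Lambda\oplus\C$, where $\mathfrak n$ acts by zero on the last summand. Since $Y$ has $\Lambda$ as a direct summand, $\Lambda$ is its own double centralizer in $\End(Y)$. Let $C_1,\dots,C_k$ generate the centralizer of $\Lambda$.

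On $Y^{k+1}$, let $K_1$ be block diagonal with distinct scalar blocks. Let $K_2$ have identity blocks in the positions $(i,i+1)$, the blocks $C_i$ in the positions $(i+1,i)$, and zeros elsewhere. The common centralizer of $K_1$ and $K_2$ is $\Lambda$, acting diagonally. After adding multiples of the identity, we may assume that all eigenvalues of $K_1$ and $K_2$ have modulus greater than one. Put
\[
J_i=\begin{bmatrix}0&I\\K_i&0\end{bmatrix},\qquad\text{so that}\qquad J_i^{-T}J_i=\diag(K_i,K_i^{-T}).
\]
An isometry of $J_i$ commutes with $J_i^{-T}J_i$, whose two blocks have disjoint spectra. It follows that
\[
\Gamma:=G_{J_1}\cap G_{J_2}=\{\diag(g,g^{-T}):g\in\Lambda^\times\}\subset\mathrm{SL}_n(\C),\qquad n=2(k+1)\dim Y .
\]

Suppose that the invariants of $n$ vectors are finitely generated. Inverting the determinant shows that $\C[\Gamma\backslash\cG]$ is finitely generated, where $\cG=\GL_n(\C)$. The reductive group $L=\GL(X)\times\GL(\Lambda)\times\C^*$ acts on $Y$, and embeds in $\cG$ in the same way as $\Lambda^\times$. It contains $\Gamma$. We have
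\[
\C[\Gamma\backslash\cG]=(\C[\Gamma\backslash L]\otimes\C[\cG])^L .
\]
Taking $L$-invariants is exact, so restriction from $\cG$ to $L$ maps this algebra onto $\C[\Gamma\backslash L]$. The latter is therefore finitely generated.

Let $L$ act on $X$ through its first factor, divided by its last. The scalars in $\Lambda^\times$ act trivially, so the invariants of $\Gamma$ are $\C[X]^{1+\mathfrak n}$. By Lemma \ref{lem:transfer} they are finitely generated, a contradiction.
\end{proof}

\begin{remark}
Our argument gives no bound on the degrees of the generators, and it does not apply in positive characteristic. It also does not treat the common isometry group of two symmetric forms. We leave these questions open.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop:regular}}\label{sec:app}

\subsection{Nilpotent orbital integrals}
Let $L$ be a connected complex reductive group with Lie algebra $\mathfrak l$. Let $T$ be a maximal torus with Lie algebra $\mathfrak t$, and let $\Pi$ be the product of the positive roots. For $f\in C_c^\infty(\mathfrak l)$ and regular $Y\in\mathfrak t$ put
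\[
\mathcal F_f(Y)=|\Pi(Y)|^2\int_{T\backslash L}f(l^{-1}Yl)\,dl .
\]
We use the following published results.
\begin{enumerate}[label=(\roman*)]
\item The function $\mathcal F_f$ extends smoothly to $\mathfrak t$ and depends continuously on $f$. Indeed, it is a constant times $\int_K\int_{\mathfrak n}f(k^{-1}(Y+X)k)\,dX\,dk$, where $K$ is a maximal compact subgroup and $\mathfrak n$ is the sum of the positive root spaces.
\item Every nilpotent orbit in $\mathfrak l$ carries an invariant measure $\mu_{\mathrm{nil}}$ that is finite on compact subsets of $\mathfrak l$ \cite{Ra}.
\item For each such measure there is a constant coefficient differential operator $\mathcal D$ on the real vector space $\mathfrak t$ such that $\mu_{\mathrm{nil}}(f)=(\mathcal D\mathcal F_f)(0)$ for all $f$ \cite{HK,Ro}.
\end{enumerate}
Statement (iii) is the Fourier transform of a consequence of Harish-Chandra's regularity theorem \cite{HC}. The transform of $\mu_{\mathrm{nil}}$ is a locally integrable function, equal on $\mathfrak t$ to a polynomial divided by $|\Pi|^2$.

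\subsection{The estimate}
\begin{proof}[Proof of Proposition \ref{prop:regular}]
We treat the two settings together. In setting (b), all elements of $\cG$ and of its Lie algebra are block diagonal, and all forms have zero diagonal blocks. The measure $\mu'$ is homogeneous under scaling, so it suffices to construct $\mu$ and to show that the unit ball has finite mass for $\mu'$. The linear map $z\mapsto z-\lambda_0z^T$ commutes with congruence and is invertible for $\lambda_0\ne\pm1$. So we may assume that $J_0$ is nonsingular.

\smallskip
\textit{(a) Jordan decomposition.} Write $\cosq(z)=z^{-T}z$ for the cosquare. It is an isometry of $z$, and it commutes with all isometries of $z$. If $X^Tz+zX=0$, then $\cosq(ze^X)=\cosq(z)e^{2X}$.

Let $2X_0$ be the logarithm of the unipotent part of $\cosq(J_0)$, and put $S=J_0e^{-X_0}$. Then $\cosq(S)$ is diagonalizable, $X_0^TS+SX_0=0$, and the stabilizer of $J_0$ is the centralizer of $X_0$ in the stabilizer of $S$.

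By the canonical form \cite{HS}, or by the Kronecker form in setting (b), we may take $S$ antidiagonal. Its nonzero entries are $S_{aa'}$, where $a\mapsto a'$ reverses the order of the indices. The identity component $L$ of the stabilizer of $S$ is a product of special orthogonal, symplectic and general linear groups. The matrices $Y=\diag(y_a)$ with $y_{a'}=-y_a$ form a Cartan subalgebra $\mathfrak t$ of $\mathfrak l$. Let $\mu_{\mathrm{nil}}$ be the invariant measure on the $L$-orbit of $X_0$. Then
\[
\mu(f)=\int_{L\backslash\cG}\int f(g^TSe^Xg)\,d\mu_{\mathrm{nil}}(X)\,dg
\]
defines an invariant measure on $O_0$.

\smallskip
\textit{(b) Reduction to semisimple orbits.} Let $f$ be smooth with compact support in the set of nonsingular forms. Let $\omega$ be a smooth function of the characteristic polynomial of $X\in\mathfrak l$. Choose it equal to one near the nilpotent cone, and supported where all eigenvalues of $X$ are small. Put $f_g(X)=\omega(X)f(g^TSe^Xg)$.

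If $z=g^TSe^Xg$ and $\omega(X)\ne0$, then $g^{-1}Xg=\varphi(\cosq(z))$. Here $\varphi(\zeta)=\frac12\log(\zeta/c)$ near each eigenvalue $c$ of $\cosq(S)$. So where $f_g(X)\ne0$, the matrix $g^{-1}Xg$ is bounded, and $g^TSg=z\exp(-g^{-1}Xg)$ stays in a compact set of nonsingular forms.

The orbit of $S$ is closed among the nonsingular forms. Indeed, such forms are classified by the similarity class of the cosquare (of its first diagonal block in setting (b)), and $\cosq(S)$ is diagonalizable. Hence $f_g\in C_c^\infty(\mathfrak l)$, and $f_g=0$ unless $Lg$ lies in a fixed compact set. By (i) and (iii) we may differentiate under the integral sign, and
\begin{equation}\label{eq:limit}
\mu(f)=(\mathcal D\Theta)(0),\qquad\Theta(Y)=\int_{L\backslash\cG}\mathcal F_{f_g}(Y)\,dg .
\end{equation}
For small regular $Y$ we have $\Theta(Y)=|\Pi(Y)|^2\int_{T\backslash\cG}f(g^TSe^Yg)\,dg$.

\smallskip
\textit{(c) The antitriangular Jacobian.} Assume that $f$ is invariant under unitary congruence. Use the Iwasawa decomposition $g=dnk$, with $d$ in the diagonal group $\mathbb D$, $n$ upper unitriangular and $k$ unitary. The matrix $z_0=d^TSe^Yd$ is antidiagonal, with entries $m_aS_{aa'}e^{-y_a}$, where $m_a=d_ad_{a'}$.

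The matrix $n^Tz_0n$ equals $z_0+z'$, where $z'$ is supported on the positions $(a,b)$ with $b>a'$. Its entries are
\[
z'_{ab}=(z_0)_{aa'}\,n_{a'b}+(z_0)_{b'b}\,n_{b'a}+\cdots,
\]
and the omitted terms involve only entries of $n$ closer to the diagonal. So the map $n\mapsto z'$ is block triangular, and its Jacobian is that of its linear part.

Put $c_a=S_{a'a}/S_{aa'}$. Up to analytic functions of $Y$ that do not vanish at $0$, a pair of positions $(a,b),(b,a)$ with $a\ne b$ contributes
\[
m_am_b\big(1-c_ac_be^{2(y_a+y_b)}\big)
\]
to the Jacobian, and a position $(a,a)$ contributes $m_a(1+c_ae^{2y_a})$. One of these factors vanishes at $Y=0$ exactly when the corresponding entries of $n$ carry a root vector of $\mathfrak l$. It is then that root times a nonvanishing analytic function.

Rows $a$ and $a'$ contain $w-1$ positions of $z'$ together, where a middle row is counted twice. So the powers of the $m_a$ multiply to $(\det d)^{w-1}$. The Jacobian is therefore $(\det d)^{w-1}\Pi(Y)$ times a nonvanishing analytic function. For small regular $Y$ the map $n\mapsto z'$ is bijective, and
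\begin{equation}\label{eq:Theta}
\Theta(Y)=\vartheta(Y)\int_{T\backslash\mathbb D}|\det d|^{2-2w}\int f(d^TSe^Yd+z')\,dz'\,dd .
\end{equation}
Here $\vartheta$ is smooth near $0$ and independent of $f$. By continuity \eqref{eq:Theta} holds for all small $Y$.

\smallskip
\textit{(d) Conclusion.} Let $\varphi_1\ge0$ be smooth with compact support and equal to one on $[0,1]$. Let $\varphi_2:\R\to[0,1]$ be smooth, zero near $0$ and one near $+\infty$. Take
\[
f(z)=\varphi_1(\|z\|^2)\,|\det z|^w\,\varphi_2(\tau|\det z|),\qquad\tau>0,
\]
with the Frobenius norm. In \eqref{eq:Theta} we have $|\det z|=|\det S|\,|\det d|^2$, which does not depend on $Y$. So the derivatives in $\mathcal D$ fall only on $\vartheta$ and $\varphi_1$. They are bounded uniformly in $\tau$, and are supported where $z'$ and all $m_a$ are bounded. By \eqref{eq:limit},
\[
\mu(f)\lesssim\int_{\{|m_a|\lesssim1\}}|\det d|^2\,dd=\int_{\{|m_a|\lesssim1\}}\prod_a|m_a|\;dd .
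\]
The $m_a$ with $a\le a'$ are coordinates on $T\backslash\mathbb D$ up to a finite cover, so the last integral is finite. Now let $\tau\to\infty$. Since $|\det z|^w$ is a constant times $|\det g|^{2w}$ on $O_0$, Fatou's lemma shows that the unit ball has finite mass for $\mu'$.
\end{proof}

\end{document}
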